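\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\mathbf{1}_{\{|x|>R\}}}
\newcommand{\xx}{\langle x\rangle}

\title{Ergodic Stochastic Optimal Control in Stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ergodic control of a nondegenerate diffusion on $\R^d$, with a compact control set acting on both drift and diffusion. The coefficients are continuous and of linear growth, and the reward has polynomial growth. They depend on time through a stationary ergodic environment known to the controller; periodic coefficients are the simplest case. In place of dissipativity, we assume that the best reward rate of a controller who may also stop is finite, and that a small bonus paid near infinity has no first-order effect on it. We prove that, for almost every environment, the average value is a deterministic constant and the relative finite-horizon values converge. Their limit is the unique proper solution of the ergodic Hamilton-Jacobi-Bellman equation, and its maximizing feedbacks are stable and optimal. The assumption is also necessary if stable controls are to attain the best rate for all small perturbations of the reward. It holds for weakly dissipative and for near-monotone problems. In the uniformly elliptic, weakly dissipative case we obtain exponential convergence and uniqueness under polynomial growth, which answers a question of Ma and Zhao.
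\end{abstract}

\section{Introduction}

An ergodic control problem asks for the largest reward per unit time,
\begin{equation}\label{value}
\rho(t,x)=\sup_{u}\limsup_{T\to\infty}\frac1T E\int_t^{t+T}f(s,X_s,u_s)\,ds,
\end{equation}
that can be earned by steering the system
\begin{equation}\label{sde}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dB_s,\qquad X_t=x\in\R^d .
\end{equation}
The associated Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{hjb}
\partial_tw+\max_{u\in U}\Big\{f+b\cdot Dw+\tfrac12\operatorname{tr}(\sigma\sigma'D^2w)\Big\}=\rho .
\end{equation}
Ma-Zhao \cite{MZ} consider coefficients that are periodic in time, Lipschitz in $x$, uniformly elliptic and weakly dissipative, meaning $2\langle x,b\rangle\le L-\lambda|x|^2$ for all controls. Their main result states that the value is constant and that \eqref{hjb} has a periodic viscosity solution obeying the dynamic programming principle. They leave uniqueness open, and they do not construct an optimal control. Our purpose is to remove periodicity and dissipativity together, while strengthening the conclusion.

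For autonomous systems, two kinds of hypotheses are common. The first kind makes every control stable; see Arisawa-Lions \cite{AL} for compact state spaces and Cosso-Fuhrman-Pham \cite{CFP} for dissipative systems. Under a geometric Lyapunov condition, exponential convergence was recently proved by Anugu-Pang \cite{AP} for control of the drift, and by Zhao-Zhao \cite{ZZ} for sublinear semigroups with uncertain volatility. The second kind, near-monotonicity, makes instability unprofitable; see Arapostathis-Borkar-Ghosh \cite{ABG}, and Arapostathis-Biswas-Pang \cite{ABP} for a mixture of the two. In the near-monotone case, Arapostathis-Borkar-Kumar \cite{ABK} prove convergence of the relative values for control of the drift, provided $w$ is integrable under an optimal invariant measure.

Time-dependent problems have been treated through ergodic backward SDEs by Cohen-Fedyashov \cite{CF} and Lin-Lise-Touzi \cite{LLT}, and in the linear-quadratic case by Lin-Touzi \cite{LT}. Our convergence theorem is closer in form to the ``one force, one solution'' principle for the randomly forced Burgers equation \cite{EKMS,HK,BL}, and to exponential separation for linear parabolic equations \cite{HP}. Those works concern quadratic Hamiltonians or linear equations.

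In this article the coefficients are continuous and nondegenerate, and they form a stationary ergodic process in time (Assumption \ref{A1}). The controller knows the whole realization of this process. Let $\rho^+$ be the smallest charge per unit time above which a controller who is free to stop cannot make an infinite expected profit. Our structural hypothesis (Assumption \ref{A2}) is that $\rho^+$ is finite and is not changed, to first order, by a bonus paid near infinity. The contributions are as follows.

(1) Under these assumptions, almost surely, $\rho(t,x)\equiv\rho^+$ and the relative finite-horizon values converge locally uniformly, for every bounded continuous terminal reward (Theorems \ref{T1} and \ref{T2}). Some controls may be transient, and no mixing rate is assumed for the state or for the environment.

(2) The limit satisfies the dynamic programming principle and is the unique proper solution of \eqref{hjb}, in the sense of Definition \ref{D2}. Its maximizing Borel feedbacks are stable and optimal (Theorems \ref{T3}--\ref{T5}).

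(3) Conversely, if $\rho^+$ is finite and attained by a stable control for all small nonnegative perturbations of $f$, then Assumption \ref{A2} holds (Theorem \ref{T6}).

(4) Assumption \ref{A2} follows from a Lyapunov criterion that covers both kinds of hypotheses above, including versions that hold only on average in time (Theorem \ref{T7}). For uniformly elliptic, weakly dissipative systems with arbitrary time dependence, convergence is exponential and the solution of polynomial growth is unique (Theorem \ref{T8}). This settles the uniqueness question of \cite{MZ}.

The main tool is Lemma \ref{L3}, an additive substitute for the contraction in Harris' theorem \cite{HM}. Applying the Harnack inequality on both sides of a solution, together with a Lyapunov function, is also the method of \cite{ZZ}. Here there is no contraction. We obtain instead a queueing recursion, which we treat as in Loynes \cite{Lo}. The use of upper and lower critical values follows the theory of generalized principal eigenvalues \cite{BR}. The converse rests on Simons' inequality \cite{Si} and is analogous to the James-type theorem for risk measures in \cite{JST}.

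Section \ref{S2} gives the setting and the known results that we use. Section \ref{S3} proves ergodicity. Section \ref{S4} constructs $w$, and Section \ref{S5} treats uniqueness, optimal controls and the converse. Section \ref{S6} relates our assumption to Lyapunov conditions.

\section{Preliminaries}\label{S2}

Let $U$ be a compact metric space, and let $\theta$ be an invertible, ergodic, measure-preserving map of a probability space $(\Omega,\mathcal G,\PP)$. A random function $\varphi$ is \emph{stationary} if
\[
\varphi(\theta\omega;t,\cdot)=\varphi(\omega;t+1,\cdot).
\]
It has \emph{stationary increments} if the two sides differ by a random constant. A sequence is stationary if $\xi_k=\xi_0\circ\theta^k$. We usually omit $\omega$. The open ball of radius $r$ about the origin is $B_r$, and $Q_r=[-r,r]\times B_r$.

\begin{assumption}\label{A1}
The random functions $b,\sigma,f:\R\times\R^d\times U\to\R^d,\R^{d\times d},\R$ satisfy the following.\\
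1) They are stationary, measurable in $\omega$, and continuous in $(t,x,u)$.\\
2) For each $\omega$ and each bounded time interval there is $C$ with $|b|+\|\sigma\|\le C(1+|x|)$ and $|f|\le C(1+|x|)^C$.\\
3) The matrix $\sigma\sigma'$ is positive definite at every point.\\
4) $\EE\sup_{[0,1]\times B_r\times U}|f|<\infty$ for every $r$.
\end{assumption}

Any function with the properties required of $f$ is called a \emph{reward}.

\begin{remark}
If $\Omega$ is one point, the coefficients are periodic, with the period scaled to $1$. Almost periodic coefficients are covered by taking the closure of their integer translates with its Haar measure. One may also take $b(Y_t,x,u)$, and similarly $\sigma$ and $f$, with $Y$ a continuous, stationary, mixing process. No moments of the ellipticity constants are required.
\end{remark}

Fix $\omega$. A \emph{control} from $(t,x)$ is a weak solution of \eqref{sde} with a progressively measurable $U$-valued process $u$. Expectation for this solution is written $E$, whereas $\EE$ refers to $\PP$. On a bounded time interval, each moment of $\sup_s|X_s|$ is bounded by a polynomial in $|x|$, uniformly in the control. For continuous $g$ of polynomial growth and $\lambda\in\R$, set
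\begin{align}
V_g^T(t,x)&=\sup_uE\Big[\int_t^Tf(s,X_s,u_s)\,ds+g(X_T)\Big],\notag\\
\Phi_\lambda(t,x)&=\sup_{u,\tau}E\int_t^\tau\big(f(s,X_s,u_s)-\lambda\big)\,ds,\label{stop}
\end{align}
where $\tau\ge t$ runs over bounded stopping times. The \emph{upper value} is
\[
\rho^+(f)=\inf\{\lambda:\ \Phi_\lambda(0,0)<\infty\ \text{a.s.}\}.
\]
It is nondecreasing in $f$. Write $\hat f=1+f^+$ and $\chi_R(x)=\min\{1,(|x|-R)^+\}$.

\begin{assumption}\label{A2}
The number $\rho:=\rho^+(f)$ is finite, and for every $\varepsilon>0$ there are $\kappa\in(0,1]$ and $R\ge1$ such that
\[
\rho^+(f+\kappa\chi_R\hat f)<\rho+\varepsilon\kappa .
\]
\end{assumption}

A control is \emph{stable} if
\[
\lim_{R\to\infty}\limsup_{T\to\infty}\frac1TE\int_t^{t+T}\hat f(s,X_s,u_s)\one_{\{|X_s|>R\}}\,ds=0 .
\]
Adding a constant to $f$ replaces $\hat f$ by a comparable function, so it affects neither stability nor Assumption \ref{A2}.

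Fix $p>d+2$. Let $\cW$ be the class of continuous functions that belong to $W^{1,2}_{p,\mathrm{loc}}$ in the interior of their domain, which is $\R\times\R^d$ unless stated otherwise. Differential inequalities are understood almost everywhere. Put
\[
\cL^uv=\partial_tv+b\cdot Dv+\tfrac12\operatorname{tr}(\sigma\sigma'D^2v),\qquad \cH[v]=\cH_f[v]=\max_{u\in U}\{\cL^uv+f\}.
\]
The operator $\cH$ is convex. A Borel function $u(t,x)$ attaining the maximum is a \emph{maximizing feedback} for $v$. The letter $\cA$ denotes any operator of the same form as $\cL^u$ whose coefficients are measurable and lie, at each $(t,x)$, in the convex hull of $\{(b,\sigma\sigma')(t,x,u):u\in U\}$. If $u_i$ is maximizing for $v_i$, then $\cH[v_1]-\cH[v_2]$ lies between $\cL^{u_2}(v_1-v_2)$ and $\cL^{u_1}(v_1-v_2)$. Hence, for some $\cA$,
\begin{equation}\label{lin}
\cH[v_1]-\cH[v_2]=\cA(v_1-v_2).
\end{equation}

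We use four groups of known results. They hold for each fixed $\omega$ and do not involve stationarity.

\smallskip
(F1) \emph{Solvability} \cite{CKS,DKL}. If $\beta$ is Lipschitz and nondecreasing, the equation $\cH[v]=\beta(v)$ in $(s,T)\times B_m$, with continuous terminal and lateral data, has a unique solution in $\cW$. Interior $W^{1,2}_p$ norms are bounded in terms of $\sup|v|$ and $\sup|\cH[v]|$, and so is the global norm when the data vanish. Continuous viscosity solutions belong to $\cW$. For functions in $\cW$, viscosity inequalities and almost everywhere inequalities agree. Viscosity inequalities are stable under locally uniform convergence of functions and coefficients. In particular, solutions depend continuously on the coefficients, which gives the measurability in $\omega$ needed below.

\smallskip
(F2) \emph{Maximum principle} \cite[Chapter VII]{Li}. If $v\in\cW$ satisfies $\cA v\le0$ in a bounded open set and $v\ge0$ on its terminal and lateral boundary, then $v\ge0$. The same holds on $[s,t]\times\R^d$ and on $[s,t]\times(\R^d\setminus B_R)$ when $v$ is bounded below by a polynomial: add a small multiple of $e^{-Kt}(1+|x|^2)^n$.

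\smallskip
(F3) \emph{Krylov-Safonov estimates} \cite[Chapter VII]{Li}. Let $s_0<s_1<s_2<s_3<s_4$ and $D=[s_0,s_4]\times B_{r+1}$. There are $q,C>0$ such that every $v\ge0$ in $\cW$ with $\cA v\le c$ on $D$, where $c\ge0$, satisfies the weak Harnack inequality
\[
\|v\|_{L^q([s_2,s_3]\times B_r)}\le C\Big(\min_{[s_0,s_1]\times\bar B_r}v+c\Big).
\]
For every $q>0$ and $v\in\cW$, the local maximum principle gives
\[
\sup_{[s_1,s_3]\times B_r}|v|\le C_q\big(\|v\|_{L^q(D)}+\|\cA v\|_{L^\infty(D)}\big).
\]
The constants depend only on $d$, $r$, the differences of the $s_i$, and the bounds and ellipticity of the coefficients on $D$. We refer to the combination of the two estimates as the Harnack inequality.

\smallskip
(F4) \emph{Feedbacks and It\^o's formula} \cite[Chapter 2]{Kr}, \cite{RS}. Every Borel feedback gives a weak solution of \eqref{sde}. It\^o's formula holds for functions in $\cW$ up to the exit time from any ball.

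\smallskip
By (F4) and localization, if $\Phi\ge0$ and $\cH[\Phi]\le\lambda$, then every control and bounded stopping time satisfy the first inequality below. If $S\le0$ and $\cH[S]\ge\lambda$, a maximizing feedback for $S$ satisfies the second:
\begin{equation}\label{ver}
E\int_t^\tau(f-\lambda)\,ds\le\Phi(t,x),\qquad E\int_t^T(f-\lambda)\,ds\ge S(t,x).
\end{equation}
Also by (F4) and the moment bounds, the solutions of $\cH[v]=0$ in $(-\infty,T)\times B_m$ with data $g$ converge locally uniformly to $V_g^T$. Thus $V_g^T\in\cW$ solves $\cH[V_g^T]=0$, and it has polynomial growth on bounded time intervals.

Finally, we record two facts about sequences. The first follows from Birkhoff's theorem and the second by induction.

\smallskip
(E1) Suppose that $x_k-x_{k+1}$ is a stationary sequence whose positive or negative part is integrable, and that $x_k/k\to0$ in probability. Then $\EE[x_0-x_1]=0$ and $x_k/k\to0$ a.s. The condition in probability is automatic if $x_k$ is stationary.

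\smallskip
(E2) If $x_k\le\max\{x_{k+1},A\}+y_k$ for $j\le k<N$, then
\[
x_j\le\max\Big\{x_N+\sum_{k=j}^{N-1}y_k,\ \ A+\sup_{i\ge j}\sum_{k=j}^{i-1}y_k\Big\}.
\]

\section{Ergodicity results}\label{S3}

Assumption \ref{A1} is in force from now on, except in Theorem \ref{T8}. In view of \eqref{ver}, ergodicity follows once we have nonnegative supersolutions at all levels above $\rho$ and nonpositive subsolutions at all levels below $\rho$. We obtain both from obstacle problems.

\begin{lemma}\label{L1}
1) If $\lambda>\rho^+(f)$, then $\Phi_\lambda$ is stationary, belongs to $\cW$, and satisfies $\cH[\Phi_\lambda]\le\lambda$. If $\lambda<\rho^+(f)$, then $\Phi_\lambda(0,0)=\infty$ a.s.\\
2) Suppose that a.s., for every $t_0$, there is $S\le0$ in $\cW$ on $(t_0,\infty)\times\R^d$ with $\cH[S]\ge\lambda$. Then there is a stationary $S_\lambda\le0$ in $\cW$ with $\cH[S_\lambda]\ge\lambda$ on $\R\times\R^d$.
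\end{lemma}

\begin{proof}
Solve $\cH[v]=\lambda-jv^-$ and $\cH[v]=\lambda+jv^+$ in $(-\infty,T)\times B_m$ with zero data. By (F2), on $[s,T]\times B_m$ the penalty terms are bounded by $|\lambda|+\sup|f|$. Letting $j\to\infty$ and using (F1), we get functions with
\[
S_\lambda^{m,T}\le0\le\Phi_\lambda^{m,T},\qquad \cH[\Phi_\lambda^{m,T}]\le\lambda\le\cH[S_\lambda^{m,T}].
\]
Each solves $\cH[v]=\lambda$ where it is nonzero. Its derivatives vanish a.e.\ on its zero set, so by \eqref{lin} each satisfies
\begin{equation}\label{rhs}
|\cA v|\le|\lambda|+\max_u|f|
\end{equation}
for some $\cA$. By (F2), $\Phi_\lambda^{m,T}$ lies below every nonnegative supersolution, and $S_\lambda^{m,T}$ lies above every nonpositive subsolution. In particular, both are monotone in $m$ and $T$, and their limits are stationary.

By (F4), $\Phi_\lambda^{m,T}$ is the value \eqref{stop} with $\tau$ bounded by $T$ and by the exit time from $B_m$. The value is attained by following a maximizing feedback until $\Phi_\lambda^{m,T}$ vanishes. Hence $\Phi_\lambda^{m,T}\uparrow\Phi_\lambda$.

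If $\Phi_\lambda(0,0)<\infty$, then \eqref{rhs} and the Harnack inequality make $\Phi_\lambda$ locally bounded for $t>0$. So the event $\{\Phi_\lambda(0,0)<\infty\}$ is contained in its preimage under $\theta$, and it has probability $0$ or $1$. In the second case, stationarity makes $\Phi_\lambda$ locally bounded everywhere, and (F1) gives 1).

Under the hypothesis of 2), the decreasing limit $S_\lambda$ of $S_\lambda^{m,T}$ is locally bounded, and (F1) applies again.
\end{proof}

The difficulty is to verify the hypothesis of part 2), that is, to dispense with stopping. The next lemma extracts a true solution from the stopping problems. We allow varying rewards for use in Section \ref{S6}.

\begin{lemma}\label{L2}
Let $f_n$ be rewards with $f_n=f$ for $|x|\le n$ and $\rho^+(f_n)\ge\lambda$. Let $\Theta\ge0$ be a stationary function in $\cW$ such that, for all $n$ and $k$,
\[
\cH_{f_n}[\Theta]\le\lambda+\ell_k\ \text{ on }(k,k+1)\times\R^d,\qquad \cH_{f_n}[\Theta]\le\lambda-2c\ \text{ for }|x|>R .
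\]
Here $c,R>0$ are constants and $\ell_k\ge0$ is stationary and integrable. Let $\gamma>0$. Then a.s., for every $t_0$, there are $v\in\cW$ on $(t_0,\infty)\times\R^d$ and $C<\infty$ with
\[
\cH_f[v]=\lambda,\qquad v\le\Theta+\gamma t+C .
\]
\end{lemma}

\begin{proof}
We may assume $\lambda=0$ and $\gamma<c$. It is enough to get the bound with $2\gamma$.

\emph{Step 1. Approximate solutions.} For the reward $f_n$, let $\Phi^m=\lim_T\Phi_{-1/n}^{m,T}$, extended by zero outside $B_m$. This limit is locally bounded. Indeed, by ellipticity, every control leaves $B_m$ during $[k,k+1]$ with conditional probability at least $\pi_k$, where $\pi_k>0$ is stationary. The survival probability therefore decays exponentially, while $\sup_{[k,k+1]\times B_m\times U}|f_n|=o(k)$.

By Lemma \ref{L1}, $\Phi^m(0,0)\uparrow\infty$ a.s. Choose $m=m_n\ge n$ such that $v_n=\Phi^{m_n}$ satisfies $\PP(v_n(0,0)<n)\le2^{-n}$. The sequence
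\[
M_n(k)=\sup_x\,(v_n-\Theta)^+(k,x)
\]
is stationary in $k$, and $M_n(0)\to\infty$ a.s.\ as $n\to\infty$.

Let $n\ge1/c$. We make two comparisons, each by applying (F2) on the set where $\Phi_{-1/n}^{m_n,T}>0$ and letting $T\to\infty$. The first gives
\begin{equation}\label{cmp1}
v_n\le\Theta+M_n(k+1)+(\ell_k+1)(k+1-t)\quad\text{on }[k,k+1]\times\R^d .
\end{equation}
In particular, $M_n(k)\le M_n(k+1)+\ell_k+1$. The second is made outside $B_R$ with $\Theta+M_n(1)-c(1-t)$. It shows that, when $M_n(1)\ge c$,
\begin{equation}\label{cmp2}
v_n-\Theta\le M_n(1)-c\ \text{ on }[0,1]\times\bar B_R\quad\Longrightarrow\quad M_n(0)\le M_n(1)-c .
\end{equation}

\emph{Step 2. Good environments.} This step is a form of Pliss' lemma. Let
\[
A_n=\{M_n(k)\le M_n(0)+\gamma k\text{ for all }k\ge0\},\qquad Y=\sup_{k\ge0}\,(M_n(k)-\gamma k).
\]
By (E1), $Y$ is finite. Outside $A_n$ we have $Y=Y\circ\theta-\gamma$. On $A_n$ we have $Y=M_n(0)\le Y\circ\theta+\ell_0+1$. By (E1) again, $Y-Y\circ\theta$ has mean zero, so
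\[
\gamma\le\EE\big[(\ell_0+1+\gamma)\one_{A_n}\big].
\]
Since $\ell_0$ is integrable, $\PP(A_n)$ is bounded away from zero. Hence $\PP(\limsup_nA_n)>0$.

\emph{Step 3. Passage to the limit.} Take $\omega\in\limsup_nA_n$ with $M_n(0)\to\infty$, and consider large $n$ with $\omega\in A_n$. Then $M_n(1)\ge c$ and $M_n(0)>M_n(1)-c$. By \eqref{cmp2}, at some point of $[0,1]\times\bar B_R$,
\[
v_n-M_n(0)\ge-\ell_0-1-c .
\]
On the other hand, \eqref{cmp1} gives
\[
v_n-M_n(0)\le\Theta+\gamma(k+1)+\ell_k+1\quad\text{on }[k,k+1]\times\R^d,\ k\ge0 .
\]
By \eqref{rhs} and the Harnack inequality, $v_n-M_n(0)$ is bounded on compact subsets of $(1,\infty)\times\R^d$, uniformly along these $n$. On each such set $v_n$ is eventually positive, so $\cH_f[v_n]=-1/n$ there. By (F1), a subsequence of $v_n-M_n(0)$ converges to a solution of $\cH_f[v]=0$. As $\ell_k=o(k)$ a.s., we have $v\le\Theta+2\gamma t+C$.

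Almost every orbit visits this set of environments at arbitrarily negative times. Translating $v$ in time finishes the proof.
\end{proof}

Now let Assumption \ref{A2} hold. \emph{In the arguments leading to Theorems \ref{T1}--\ref{T5}, we subtract $\rho$ from $f$, so that $\rho=0$.} Apply Lemma \ref{L1} to the perturbed reward and increase $R$ by one. For each $\varepsilon\in(0,\frac12]$ this gives $\kappa\in(0,1]$, $R\ge1$ and a stationary $G\ge0$ in $\cW$ with
\begin{equation}\label{G}
\cL^uG+f+\kappa\hat f\,\out\le\varepsilon\kappa\qquad\text{for all }u\in U .
\end{equation}
We shall use two consequences. First, $\Theta=G/(1+\kappa)$ satisfies $\cL^u\Theta+f=(\cL^uG+f+\kappa f)/(1+\kappa)$. With $\ell_k=1+\sup_{[k,k+1]\times B_R\times U}|f|$, it follows that
\begin{equation}\label{fence}
\cH[\Theta]\le\ell_k\ \text{ on }(k,k+1)\times\R^d,\qquad \cH[\Theta]\le-\kappa/4\ \text{ for }|x|>R .
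\end{equation}
Second, if $\cH[v]=0$ and $u$ is a maximizing feedback for $v$, then
\begin{equation}\label{Y}
Y=\frac{(1+\kappa)v-G}{\kappa}\qquad\text{satisfies}\qquad \cL^uY+f\ge-\varepsilon+\hat f\,\out .
\end{equation}

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, for each $\lambda<\rho$ there is a stationary $S_\lambda\le0$ in $\cW$ with $\cH[S_\lambda]\ge\lambda$. Almost surely, for all $(t,x)$ and all bounded continuous $g$,
\[
\rho(t,x)=\lim_{T\to\infty}\frac1TV_g^T(t,x)=\rho .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{L2} with $f_n=f$, level $0$, the function $\Theta$ of \eqref{fence}, and $\gamma=\varepsilon\kappa/(1+\kappa)$. For the resulting $v$, the function $Y$ of \eqref{Y} satisfies $Y\le\varepsilon t+C$. Thus $S=Y-\varepsilon t-C$ is nonpositive, and $\cH[S]\ge-2\varepsilon$. Lemma \ref{L1} gives $S_{-2\varepsilon}$. The second assertion follows from \eqref{ver}, applied to $\Phi_\varepsilon$ and $S_{-\varepsilon}$ along a sequence $\varepsilon\downarrow0$.
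\end{proof}

\section{Dynamic programming principle}\label{S4}

We construct $w$ as the limit of relative values. The idea is to trap $V_g^T$, up to a constant, between a supersolution and a subsolution that are close on compact sets. Write $\underline v(t)=\inf_xv(t,x)$.

\begin{definition}
Let $\eta>0$, $0<\varepsilon\le\frac18$ and $R\ge1$. A function $v\in\cW$ is an $(\eta,\varepsilon,R)$-supersolution if it is bounded below by a polynomial on bounded time intervals and, for some $\cA$,
\[
\cA v\le\eta\,(\varepsilon-\out).
\]
\end{definition}

By (F2), such a function satisfies
\begin{equation}\label{loss}
\underline v(s)\ge\underline v(t)-\varepsilon\eta(t-s),\qquad s\le t .
\end{equation}

\begin{lemma}\label{L3}
Let $v,P,N$ be $(\eta,\varepsilon,R)$-supersolutions on $[k,k+1]\times\R^d$ that are bounded below at time $k+1$.\\
1) Either $\underline v(k)\ge\underline v(k+1)+(\frac12-\varepsilon)\eta$, or $v\le\underline v(k+1)+\eta$ at some point of $[k,k+\frac12]\times\bar B_R$.\\
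2) Put $\mu(t)=\underline P(t)+\underline N(t)$. Then
\[
\mu(k)\ge\mu(k+1)+(\tfrac12-2\varepsilon)\eta\qquad\text{or}\qquad\min_{[k,k+1]\times\bar B_R}(P+N)\le\mu(k+1)+K_k\eta .
\]
Here $K_k$ depends only on $d$, $R$, and the bounds and ellipticity of $b,\sigma$ on $[k,k+1]\times B_{R+1}\times U$. In particular, $(K_k)$ can be chosen stationary.
\end{lemma}

\begin{proof}
1) Suppose that the second alternative fails. For $t\in[k,k+\frac12]$ put
\[
\psi(t)=\underline v(k+1)-\varepsilon\eta(k+1-t)+\eta(k+\tfrac12-t).
\]
Then $v\ge\psi$ on $\bar B_R$, and also at time $k+\frac12$ by \eqref{loss}. Outside $B_R$ we have $\cA(v-\psi)\le0$. Hence $v\ge\psi$ by (F2), which at $t=k$ is the first alternative.

2) If the first alternative of 1) holds for $P$ or for $N$, apply \eqref{loss} to the other function. Otherwise, $P-\underline P(k+1)+\eta$ and $N-\underline N(k+1)+\eta$ are nonnegative, and each is at most $2\eta$ somewhere in $[k,k+\frac12]\times\bar B_R$. By the weak Harnack and Chebyshev inequalities, each is at most $K_k\eta/2$ on more than half of $[k+\frac23,k+\frac34]\times B_R$. These two sets intersect.
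\end{proof}

The next lemma says that a supersolution with stationary increments and no trend is nearly constant on $Q_r$, with high probability.

\begin{lemma}\label{L4}
Let $v$ be a random $(\eta,\varepsilon,R)$-supersolution on $\R\times\R^d$ with stationary increments. Suppose that $\underline v(k)$ is finite and $\underline v(k)/k\to0$ in probability. Then, for each integer $r\ge1$, with probability at least $1-4(r+1)\varepsilon$,
\[
\|v-\underline v(r+1)\|_{L^q(Q_r)}\le C\eta .
\]
The numbers $q,C>0$ depend only on $\omega$, $r$ and $R$.
\end{lemma}

\begin{proof}
By \eqref{loss} and (E1), the variables $d_k=(\underline v(k)-\underline v(k+1))/\eta+\varepsilon$ are nonnegative with mean $\varepsilon$. By Markov's inequality, $\sum_{k=-r-1}^{r}d_k<\frac12$ with the stated probability. On this event, Lemma \ref{L3} gives a point of $[-r-1,-r-\frac12]\times\bar B_R$ where
\[
v\le\underline v(-r)+\eta\le\underline v(r+1)+2\eta .
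\]
Apply the weak Harnack inequality to $v-\underline v(r+1)+(2r+2)\eta$, which is nonnegative for $|t|\le r+1$.
\end{proof}

Fix $\varepsilon\in(0,\frac1{12})$, and take $G,\kappa,R$ satisfying \eqref{G} with $\varepsilon/2$ in place of $\varepsilon$. For $0<\eta\le\kappa$ put $a=\eta/\kappa$ and
\begin{equation}\label{pair}
\Phi=(1-a)\Phi_{\varepsilon\eta/4}+aG,\qquad S=(1+a)S_{-\varepsilon\eta/4}-aG .
\end{equation}
These functions are stationary. By convexity of $\cH$,
\begin{equation}\label{barrier}
S\le0\le\Phi,\qquad \cH[\Phi]\le\eta(\varepsilon-\out),\qquad \cH[S]\ge-\eta(\varepsilon-\out).
\end{equation}
We call $(\Phi,S)$ a \emph{barrier pair}. The essential point is that $R$ does not depend on $\eta$.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, there is a random function $w\in\cW$ with stationary increments and $\cH[w]=\rho$ such that, almost surely, for every bounded continuous $g$,
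\begin{equation}\label{conv}
V_g^T(t,x)-V_g^T(0,0)\longrightarrow w(t,x)-\rho t\qquad(T\to\infty)
\end{equation}
locally uniformly on $\R\times\R^d$.
\end{theorem}

\begin{proof}
Take a barrier pair and set
\[
Z=\Phi-S,\qquad P=\Phi-V_g^T,\qquad N=V_g^T-S .
\]
By \eqref{lin} and \eqref{barrier}, $P$ and $N$ are $(\eta,\varepsilon,R)$-supersolutions, and both are at least $-\|g\|_\infty$ at time $T$. Their sum $Z\ge0$ is a stationary $(2\eta,\varepsilon,R)$-supersolution. For integers $k\le T$ define
\[
\Delta_k^T=\frac{\underline Z(k)-\underline P(k)-\underline N(k)}{\eta}\ge0 .
\]

\emph{Step 1. A recursion for $\Delta_k^T$.} Put $\zeta_k=(\underline Z(k)-\underline Z(k+1))/\eta+2\varepsilon$. By \eqref{loss} and (E1), we have $\zeta_k\ge0$, $\EE\zeta_k=2\varepsilon$ and $\underline Z(k)=o(k)$ a.s. In particular, $\Delta^T_{\lfloor T\rfloor}=o(T)$.

By \eqref{loss}, we always have $\Delta_k^T\le\Delta_{k+1}^T+\zeta_k$. The first alternative of Lemma \ref{L3}, part 2), improves this bound by $\frac12$. The second alternative, together with \eqref{loss} for $Z$, gives $\Delta_{k+1}^T\le K_k+1$. Choose a constant $A$, independent of $\eta$, with $\PP(K_0+2>A)\le\varepsilon$. Put $\xi_k=\zeta_k+\frac12\one_{\{K_k+2>A\}}$. In all cases,
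\begin{equation}\label{queue}
\Delta_k^T\le\max\{\Delta_{k+1}^T,A\}+\xi_k-\tfrac12,\qquad \EE\xi_k\le3\varepsilon<\tfrac14 .
\end{equation}

\emph{Step 2. A local estimate.} Fix an integer $r\ge2$. Let $\Omega_\eta$ be the event on which Lemma \ref{L4} bounds $Z$, and on which $\sum_{k=r+1}^{r+i}\xi_k\le i/4$ for all $i\ge1$. It does not depend on $g$ or $T$. By the maximal ergodic inequality,
\[
\PP(\Omega_\eta)\ge1-(4r+16)\varepsilon .
\]
On $\Omega_\eta$, \eqref{queue} and (E2) give $\Delta_{r+1}^T\le A$ for all large $T$.

On $Q_r$, the functions $P-\underline P(r+1)$ and $N-\underline N(r+1)$ are at least $-(2r+1)\eta$. Their sum is $Z-\underline Z(r+1)+\eta\Delta_{r+1}^T$. Therefore, on $\Omega_\eta$ and for large $T$,
\[
\|\Phi-V_g^T-\underline P(r+1)\|_{L^q(Q_r)}\le C\eta,
\]
with $q,C$ independent of $\eta$, $g$ and $T$. Write the same estimate for another pair $(g',T')$ and subtract. The difference $V_g^T-V_{g'}^{T'}$ solves an equation $\cA v=0$, so the local maximum principle yields
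\begin{equation}\label{osc}
\limsup_{T,T'\to\infty}\ \operatorname*{osc}_{Q_{r-1}}\big(V_g^T-V_{g'}^{T'}\big)\le C\eta\qquad\text{on }\Omega_\eta .
\end{equation}

\emph{Step 3. Conclusion.} The event $\limsup_j\Omega_{1/j}$ has probability at least $1-(4r+16)\varepsilon$. On it, the left side of \eqref{osc} vanishes for all $g,g'$. Letting $\varepsilon\downarrow0$, we see that it vanishes almost surely, for every $r$. Hence the left side of \eqref{conv} is locally uniformly Cauchy, and its limit $w$ does not depend on $g$. By (F1), $w\in\cW$ and $\cH[w]=0$. The identity $V_0^T(\theta\omega;t,x)=V_0^{T+1}(\omega;t+1,x)$ shows that $w$ has stationary increments.
\end{proof}

\begin{theorem}\label{T3}
Under Assumptions \ref{A1} and \ref{A2}, the following holds almost surely. Fix $(t,x)$, $T>t$ and $m>|x|$. Attach to each control a stopping time $\tau\in[t,T]$ not exceeding the exit time from $B_m$. Then
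\[
w(t,x)=\max_uE\Big[\int_t^\tau\big(f(s,X_s,u_s)-\rho\big)\,ds+w(\tau,X_\tau)\Big].
\]
If $w$ has polynomial growth on $[t,T]\times\R^d$, the restriction to $B_m$ can be dropped.
\end{theorem}

\begin{proof}
We have $\cL^uw+f\le\rho$ for all $u$, with equality along a maximizing feedback. Now apply (F4). The last statement follows by dominated convergence.
\end{proof}

\section{HJB equation}\label{S5}

One cannot ask for a stationary solution of \eqref{hjb}. If $f$ depends only on $t$, then $w(t,x)=-\int_0^t(f-\rho)\,ds$, and this need not be stationary even for quasi-periodic $f$. A restriction at spatial infinity is also needed for uniqueness, as Remark \ref{R2} shows.

\begin{definition}\label{D2}
A corrector is a pair $(v,\lambda)$, where $\lambda\in\R$ and $v$ is a random continuous viscosity solution of $\cH[v]=\lambda$ on $\R\times\R^d$ with stationary increments, such that $v(k,0)/k\to0$ in probability.

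It is proper if $\lambda\ge\rho^+(f)$ and, for every $\varepsilon>0$, there is a stationary $S\le0$ in $\cW$ such that $\cH[S]\ge\lambda-\varepsilon$ and $v-S$ is bounded below on bounded time intervals.
\end{definition}

In the periodic case, correctors are exactly the periodic solutions. A periodic solution that is bounded above and has $\lambda\ge\rho^+(f)$ is proper, since we may take $S=v-\sup v$.

We first pass from the local convergence of Theorem \ref{T2} to global bounds. Recall that $\rho=0$.

\begin{lemma}\label{L5}
1) For every barrier pair, $\Phi-w$ and $w-S$ are a.s.\ bounded below on bounded time intervals. Moreover, $w(k,0)/k\to0$ in probability.\\
2) For $\Theta$ as in \eqref{fence}, $\limsup_{t\to\infty}t^{-1}\sup_x(w-\Theta)(t,x)\le0$ a.s.
\end{lemma}

\begin{proof}
We use the notation of the proof of Theorem \ref{T2}, with $g=0$, $V^T=V_0^T$ and integer $T$. By \eqref{queue}, (E2) and Birkhoff's theorem, the stationary sequence $\Delta_k^*=\sup_{T\ge k}\Delta_k^T$ is finite. Since $Z\ge0$,
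\begin{equation}\label{sum}
\underline P(k)+\underline N(k)\ge-\eta\Delta_k^* .
\end{equation}

1) Bound either infimum in \eqref{sum} by the value at $x=0$. This gives
\[
\underline P(k)+V^T(k,0)\ge S(k,0)-\eta\Delta_k^*,\qquad \underline N(k)-V^T(k,0)\ge-\Phi(k,0)-\eta\Delta_k^* .
\]
Use \eqref{loss} and let $T\to\infty$ to obtain the first claim.

Now put $p_k=\inf_x(\Phi-w)(k,x)$ and $n_k=\inf_x(w-S)(k,x)$. By \eqref{loss}, for $k\ge0$,
\begin{equation}\label{pn}
p_k\le p_0+\varepsilon\eta k,\qquad n_k\le n_0+\varepsilon\eta k .
\end{equation}
The sequences $p_k+w(k,0)$ and $n_k-w(k,0)$ are finite and stationary. Hence $\PP(|w(k,0)|>2\varepsilon\eta k)\to0$, and $\eta$ is arbitrary.

2) Denote the radius in \eqref{fence} by $R_0$ and the constant $\kappa/4$ there by $c$. Choose a barrier pair with $\varepsilon\eta<c/2$. Put
\[
M_k=\sup_x(V^T-\Theta)(k,x),\qquad \Gamma_k=M_k-\underline N(k).
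\]
Then $\Gamma_T\le0$. By (F2),
\begin{equation}\label{between}
V^T-\Theta\le M_{k+1}+\ell_k\quad\text{on }[k,k+1]\times\R^d,
\end{equation}
so $\Gamma_k\le\Gamma_{k+1}+\ell_k+c/2$.

If $V^T-\Theta\le M_{k+1}-c$ on $[k,k+1]\times\bar B_{R_0}$, comparison outside the ball gives $M_k\le M_{k+1}-c$. In that case $\Gamma_k\le\Gamma_{k+1}-c/2$. Otherwise, use the bound
\[
V^T\le\Phi+\underline N(k+1)+\eta\Delta^*_{k+1}+\varepsilon\eta\quad\text{on }[k,k+1]\times\R^d,
\]
which follows from \eqref{loss} and \eqref{sum}. Since $\Theta\ge0$, it gives
\[
\Gamma_{k+1}\le J_k:=2c+\eta\Delta_{k+1}^*+\max_{[k,k+1]\times\bar B_{R_0}}\Phi .
\]
Consequently, for any constant $A'>0$,
\[
\Gamma_k\le\max\{\Gamma_{k+1},A'\}+y_k,\qquad y_k=-\tfrac c2+(\ell_k+c)\one_{\{J_k+\ell_k+c>A'\}} .
\]
The sequence $y_k$ is stationary and independent of $T$. It has negative mean when $A'$ is large. By (E2) and Birkhoff's theorem, $\Gamma_k\le\Gamma_k^*$ for all $T\ge k$, where $\Gamma_k^*=A'+\sup_{i\ge k}\sum_{j=k}^{i-1}y_j=o(k)$.

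By \eqref{between}, for $t\in[k,k+1]$ and all $x,x'$,
\[
(V^T-\Theta)(t,x)\le(V^T-S)(k+1,x')+\Gamma^*_{k+1}+\ell_k .
\]
Let $T\to\infty$, take the infimum over $x'$, and use \eqref{pn}. We get $\sup_x(w-\Theta)(t,x)\le\varepsilon\eta t+o(t)$. Finally, let $\eta\downarrow0$.
\end{proof}

\begin{theorem}\label{T4}
Under Assumptions \ref{A1} and \ref{A2}, $(w,\rho)$ is a proper corrector. If $(v,\lambda)$ is any proper corrector, then $\lambda=\rho$ and $v-w$ is a.s.\ constant in $(t,x)$.
\end{theorem}

\begin{proof}
The first statement follows from Theorem \ref{T2}, Lemma \ref{L5} and \eqref{barrier}.

Let $(v,\lambda)$ be proper. By \eqref{ver} and Theorem \ref{T1}, we have $\lambda\le\rho$, so $\lambda=\rho=0$. Let $S'$ be the function in Definition \ref{D2} for the tolerance $\varepsilon\eta/4$, and use it in \eqref{pair} in place of $S_{-\varepsilon\eta/4}$. The resulting $S$ satisfies \eqref{barrier} and $S\le S'$. Write
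\[
v-w=(v-S)-(\Phi-S)+(\Phi-w).
\]
Lemma \ref{L4} applies to each term, with $2\eta$ for the middle one. Indeed, their infima at time $k$ are finite, and they differ from $v(k,0)$, $0$ and $-w(k,0)$, respectively, by stationary sequences.

Thus, with probability at least $1-12(r+1)\varepsilon$, the function $v-w$ is within $C\eta$ of a constant in $L^q(Q_r)$. With at least the same probability, this happens for infinitely many $\eta=1/j$, and then $v-w$ is constant on $Q_r$. Let $\varepsilon\downarrow0$ and then $r\to\infty$.
\end{proof}

\begin{theorem}[Verification theorem]\label{T5}
Under Assumptions \ref{A1} and \ref{A2}, the following holds almost surely. Let $\bar u$ be any maximizing feedback for $w$. From every $(t,x)$, equation \eqref{sde} with $u_s=\bar u(s,X_s)$ has a weak solution. Every such solution is stable and satisfies
\[
\lim_{T\to\infty}\frac1TE\int_t^{t+T}f(s,X_s,\bar u(s,X_s))\,ds=\rho .
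\]
\end{theorem}

\begin{proof}
Existence is (F4). Take $v=w$ in \eqref{Y}. By Lemma \ref{L5} and its proof, $Y$ is bounded above on $[t,t+T]\times\R^d$ by a quantity that is $o(T)$. It\^o's formula and localization give
\[
E\int_t^{t+T}f\,ds\ge E\int_t^{t+T}\hat f\,\one_{\{|X_s|>R\}}\,ds-\varepsilon T-o(T).
\]
By Theorem \ref{T1}, the left side is at most $o(T)$. Since $\varepsilon$ is arbitrary, both assertions follow.
\end{proof}

We now prove a converse to Theorem \ref{T5}.

\begin{theorem}\label{T6}
Let Assumption \ref{A1} hold and let $\delta>0$. Suppose that, for every continuous $\psi:\R^d\to[0,\delta]$, the upper value $\rho^+(f+\psi\hat f)$ is finite and is a.s.\ the limiting average of $f+\psi\hat f$ under some stable control from $(0,0)$. Then $f$ satisfies Assumption \ref{A2}.
\end{theorem}

\begin{proof}
We use Simons' inequality \cite{Si}. Let $(x_n)$ be uniformly bounded real functions on a set $\mathcal E$. Suppose that $\sum_nc_nx_n$ attains its supremum whenever $c_n\ge0$ and $\sum_nc_n=1$. Then
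\[
\inf\Big\{\sup_{\mathcal E}x:\ x\in\operatorname{conv}\{x_n\}\Big\}\le\sup_{\mathcal E}\,\limsup_nx_n .
\]

Let $\mathcal D$ consist of the constant $\delta$ and the finite sums $\sum c_n\chi_n$ with rational $c_n\ge0$ and $\sum c_n\le\delta/2$. This family is countable. So there is a set $\Omega_0$ of full measure on which no control from $(0,0)$ has upper average of $f+\psi\hat f$ exceeding $\rho^+(f+\psi\hat f)$, for any $\psi\in\mathcal D$.

Fix a free ultrafilter on the positive integers. Given $\omega\in\Omega_0$ and a stable control with bounded averages of $|f|$, let $\nu(h)$ be the limit of $T^{-1}E\int_0^Th\,ds$ along the ultrafilter. Let $\mathcal E$ be the set of these functionals that satisfy $\nu(f+\frac\delta2\hat f)\ge\rho^+(f)$. For $\nu\in\mathcal E$,
\[
\tfrac\delta2\nu(\hat f)\le\rho^+(f+\delta\hat f)-\rho^+(f),\qquad \rho^+(f)-\tfrac\delta2\nu(\hat f)\le\nu(f)\le\rho^+(f).
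\]
Thus the functions $x_n(\nu)=\nu(f+\frac\delta2\chi_n\hat f)$ are uniformly bounded. By stability, $x_n(\nu)\to\nu(f)\le\rho^+(f)$.

Let $\psi=\frac\delta2\sum c_n\chi_n$, with $c_n\ge0$ and $\sum c_n=1$. Approximating $\psi$ uniformly from below by elements of $\mathcal D$, we get
\[
\sum_nc_nx_n(\nu)=\nu(f+\psi\hat f)\le\rho^+(f+\psi\hat f).
\]
By hypothesis, some stable control in some environment of $\Omega_0$ attains the right side. Its averages of $f+\delta\hat f$ are bounded above and $\psi\le\delta/2$, so its averages of $\hat f$, and hence of $|f|$, are bounded. Its functional belongs to $\mathcal E$ because $\rho^+(f+\psi\hat f)\ge\rho^+(f)$. So the supremum is attained and equals $\rho^+(f+\psi\hat f)$.

Every finite convex combination of the $\chi_n$ dominates some $\chi_N$. Simons' inequality therefore gives $\inf_N\rho^+(f+\frac\delta2\chi_N\hat f)\le\rho^+(f)$. This implies Assumption \ref{A2}, with $\kappa=\min\{1,\delta/2\}$.
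\end{proof}

Consider a family of rewards that contains, with each $f$, all the perturbations in Theorem \ref{T6} for some $\delta=\delta(f)>0$. By Theorems \ref{T5} and \ref{T6}, Assumption \ref{A2} holds throughout the family if and only if, for every member, $\rho^+$ is finite and a.s.\ attained by a stable control. We do not claim this equivalence for a single reward.

\section{Connection with Lyapunov conditions}\label{S6}

The following criterion needs only a lower bound for $\rho^+(f)$, such as the average reward of one control.

\begin{theorem}\label{T7}
Let Assumption \ref{A1} hold. Let $\Psi\ge0$ be stationary and of class $C^{1,2}$, let $\delta\in(0,1]$ and $\varepsilon_0>0$, and put
\[
e_R^\varepsilon(t)=\sup_{|x|\ge R,\ u\in U}\big(\varepsilon\cL^u\Psi+f+\delta\hat f\big)(t,x,u).
\]
Suppose that for each $\varepsilon\in(0,\varepsilon_0]$ there is $R$ such that
\[
\EE\sup_{[0,1]}(e_0^\varepsilon)^+<\infty,\qquad \EE\int_0^1e_R^\varepsilon(t)\,dt<\rho^+(f).
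\]
Then Assumption \ref{A2} holds.
\end{theorem}

\begin{proof}
Let $e(t)$ be stationary with $\EE\sup_{[0,1]}|e|<\infty$, and let $a>\EE\int_0^1e$. By Birkhoff's theorem,
\[
h(t)=\sup_{t'\ge t}\int_t^{t'}(e(s)-a)\,ds
\]
is finite and $o(t)$. It is also nonnegative, stationary and locally Lipschitz, with $h'\le a-e$.

Put $f_n=f+\delta\chi_n\hat f$. The choice $e=(e_0^\varepsilon)^+$ gives $\cH_{f_n}[\varepsilon\Psi+h]\le a$. Hence $\rho^+(f)$ and the decreasing limit $\lambda=\lim_n\rho^+(f_n)$ are finite. It remains to show that $\lambda\le\rho^+(f)$.

Take now $e=\max\{e_R^\varepsilon,-A\}$, with $A$ so large that we may choose $a<\rho^+(f)\le\lambda$. For $\Theta=\varepsilon\Psi+h$ we have $\cH_{f_n}[\Theta]\le a$ outside $B_R$, and $\cH_{f_n}[\Theta]\le a+A+(e_0^\varepsilon)^+$ everywhere. For each $\gamma>0$, Lemma \ref{L2} gives a solution of $\cH_f[v]=\lambda$ on $(-1,\infty)\times\R^d$ with $v-\varepsilon\Psi\le h+\gamma t+C$.

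Let $u$ be a maximizing feedback for $v$, and let $\alpha=\varepsilon/\varepsilon_0<1$. Then
\[
\cL^u(v-\varepsilon\Psi)+(1-\alpha)f=\lambda-\alpha(\varepsilon_0\cL^u\Psi+f)\ge\lambda-\alpha(e_0^{\varepsilon_0})^+ .
\]
Apply It\^o's formula on $[0,T]$, divide by $T$ and let $T\to\infty$. This gives
\[
(1-\alpha)\rho^+(f)\ge\lambda-\gamma-\alpha\,\EE\int_0^1(e_0^{\varepsilon_0})^+dt .
\]
Let $\gamma\downarrow0$ and $\varepsilon\downarrow0$.
\end{proof}

Here are three cases covered by Theorem \ref{T7}.

(a) \emph{Stability without a rate.} Suppose that $\cL^u\Psi\le C-h(x)$ for all $u$, where $h$ is continuous and tends to infinity. Suppose also that $|f|$ is bounded by a deterministic continuous function that is $o(h)$. The averages of $h$ are then bounded, so $\rho^+(f)>-\infty$, while $e_R^\varepsilon\to-\infty$. With $\Psi=|x|^2$, this includes the hypotheses of \cite{MZ}.

(b) \emph{Dissipativity on average.} Suppose that $|f|\le L(1+|x|)$ and
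\[
2\langle x,b\rangle+\operatorname{tr}(\sigma\sigma')\le L-\lambda(t)|x|^2,
\]
where $\lambda(t)$ is stationary and continuous and may change sign. Put $q(t)=\int_t^\infty\exp(-\int_t^s\lambda)\,ds$, and assume $\EE\sup_{[0,1]}q<\infty$. This holds, for example, if $\lambda$ is almost periodic with positive mean. Then $\Psi=q|x|^2$ satisfies $\cL^u\Psi\le Lq-|x|^2$, and we conclude as in (a).

(c) \emph{Near-monotonicity on average.} Suppose that $f$ is bounded above by a constant and
\[
\EE\int_0^1\limsup_{|x|\to\infty}\max_uf(t,x,u)\,dt<\rho^+(f).
\]
Take $\Psi=0$ and $\delta$ small. No stability of the dynamics is assumed.

\begin{remark}\label{R2}
Take $d=1$, no control, $b=-x/(1+x^2)$, $\sigma=1$ and $f=2/(1+x^2)$. The invariant law is Cauchy, case (c) applies, and $(w,\rho)=(-x^2,1)$. Here
\[
V_0^T(0,x)-\rho T=E[X_T^2]-x^2\longrightarrow\infty .
\]
So in \eqref{conv} one cannot subtract $\rho T$ in place of $V_g^T(0,0)$. Moreover, $-x^2+c(x+x^3/3)$ solves \eqref{hjb} for every $c$, so polynomial growth is not a uniqueness class in general.
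\end{remark}

Neither phenomenon occurs under the hypotheses of \cite{MZ}. The last theorem is deterministic, and its first two parts allow arbitrary time dependence. Autonomous results of the type of part 2) are in \cite{AP,ZZ}. Write $\xx=(1+|x|^2)^{1/2}$.

\begin{theorem}\label{T8}
Let $b,\sigma,f$ be continuous. Suppose that, for constants $L,\lambda>0$ and $n\ge1$,
\[
|b|\le L\xx,\qquad 2\langle x,b\rangle\le L-\lambda|x|^2,\qquad L^{-1}I\le\sigma\sigma'\le LI,\qquad |f|\le L\xx^n .
\]
1) There is $W\in\cW$ with $\cH[W]=0$ and $|W(t,x)-W(t,0)|\le C\xx^n$. Up to a constant, it is the only continuous viscosity solution on $\R\times\R^d$ for which $W(t,x)-W(t,0)$ has polynomial growth, uniformly in $t$.\\
2) For continuous $g=O(\xx^n)$, there are $C,\beta>0$ and constants $c_T$ such that
\[
|V_g^T(t,x)-W(t,x)-c_T|\le Ce^{-\beta(T-t)}\xx^n,\qquad t\le T .
\]
3) If the coefficients are periodic, then $(w,\rho)$ is the only periodic continuous viscosity solution of \eqref{hjb} of polynomial growth, up to adding a constant to $w$. If also $U$ is a convex subset of a Euclidean space, then $\rho$ is the supremum of the average rewards of periodic Lipschitz feedbacks.
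\end{theorem}

\begin{proof}
The function $\Psi=\xx^n$ satisfies $\cA\Psi\le C_1-c_1\Psi$ for all $\cA$, with $C_1,c_1>0$. In Lemma \ref{L3}, the constant $K_k=K$ is now the same on all unit time intervals. If $P,N$ are $(\eta,\frac18,R)$-supersolutions with $P+N\ge0$, that lemma shows that $y=-(\underline P+\underline N)/\eta$ obeys
\begin{equation}\label{det}
y(t-1)\le\max\{y(t)-\tfrac14,\ K+1\}.
\end{equation}

\emph{Step 1. Decay for linear equations.} Let $\cA D=0$ for $t<T$, where $D$ has polynomial growth on bounded time intervals and $|D(T,\cdot)|\le\Psi$. By (F2),
\[
|D(t,\cdot)|\le e^{-c_1(T-t)}\Psi+C_1/c_1 .
\]
Choose $R$ with $c_1\Psi\ge8C_1$ outside $B_R$. For $a>0$, the functions $P=a\Psi-D$ and $N=a\Psi+D$ are $(8C_1a,\frac18,R)$-supersolutions. Both are at least $-C_1/c_1$ once $e^{-c_1(T-t)}\le a$. By \eqref{det}, there is $t_1$, independent of $D$, $\cA$ and $T$, with $y(T-t_1)\le K+1$. With $c=\frac12(\underline N-\underline P)(T-t_1)$, this gives
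\[
|D(T-t_1,\cdot)-c|\le a\Psi+4C_1a(K+1)\le\tfrac12\Psi,
\]
provided $a$ was chosen small. Moreover, $|c|$ is bounded independently of $D$. Iterating, we find a constant $c_\infty$ with
\begin{equation}\label{decay}
|D(t,\cdot)-c_\infty|\le Ce^{-\beta(T-t)}\Psi,\qquad t\le T .
\end{equation}

\emph{Step 2. Parts 1) and 2).} For large $A$ we have $\cH[A\Psi]\le AC_1-\Psi$ and $\cH[-A\Psi]\ge\Psi-AC_1$. Hence $A\Psi\mp V_0^T$ are $(8AC_1,\frac18,R')$-supersolutions for some $R'$, and they are nonnegative at time $T$. By \eqref{loss} and \eqref{det},
\[
|V_0^T(t,x)-V_0^T(t,0)|\le C\Psi(x)\qquad\text{for all }t\le T .
\]
For $T'\ge T$, apply \eqref{decay} to a multiple of $V_0^{T'}-V_0^{T'}(T,0)-V_0^T$. It shows that $V_0^T-V_0^T(0,0)$ converges locally uniformly to a solution $W$ with the stated bound. Part 2) is \eqref{decay} for a multiple of $V_g^T-W+W(T,0)$. For uniqueness, increase $n$ if necessary, apply \eqref{decay} in the same way to the difference of two solutions, and let $T\to\infty$.

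\emph{Step 3. Part 3).} Assumption \ref{A2} holds by case (a), with the Lyapunov function $\xx^{n+1}$. By \eqref{conv}, $W=w-\rho t$, and $w$ is periodic by Theorem \ref{T4}. If $(v,\rho')$ is another periodic solution of polynomial growth, part 1) shows that $v-\rho't-W$ is constant. Hence $\rho'=\rho$ and $v-w$ is constant.

For the last claim, normalize $\rho=0$ and mollify a periodic maximizing feedback $\bar u$ for $w$. By convexity of $U$, this gives periodic Lipschitz feedbacks $u_j\to\bar u$ a.e. The errors $\gamma_j=-(\cL^{u_j}w+f(\cdot,u_j))\ge0$ tend to zero in $L^{d+1}_{\mathrm{loc}}$.

Set $S_1=w-2\varepsilon\xx^{n+1}$ and $S_2=-\varepsilon\xx^{n+1}-M$. Outside some ball, $\cL^uS_2+f\ge0$ for all $u$. Choose $M$ such that $S_1-S_2>1$ on that ball, and then $m$ such that $S_1-S_2<-1$ outside $B_m$. Let $\phi$ be smooth and convex, with $\phi(s)=s^+$ for $|s|\ge1$. Then $S=S_2+\phi(S_1-S_2)$ is bounded above, and
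\[
\cL^{u_j}S+f(\cdot,u_j)\ge-C\varepsilon-\gamma_j\one_{B_m}.
\]
Apply It\^o's formula and, on each unit time interval, Krylov's estimate \cite[Chapter 2]{Kr}. The average reward of $u_j$ is at least $-C\varepsilon-C_m\|\gamma_j\|_{L^{d+1}([0,1]\times B_m)}$. Let $j\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
The controls in \cite{MZ} are feedbacks that are Lipschitz in $x$. By part 3), they give the same value as ours when $U$ is convex. Some restriction on $U$ is needed for this. Take $U=\{-1,1\}$, $b=-x$, $\sigma=1$ and $f=u\sin x+\cos2\pi t$. A Lipschitz feedback is then independent of $x$ and has average reward $0$, whereas the constant in \eqref{hjb} is the positive invariant mean of $|\sin x|$. This is why we use all progressively measurable controls.
\end{remark}

\section*{Conclusions}

For nondegenerate diffusions in a stationary ergodic environment, Assumption \ref{A2} yields, almost surely, a constant value, convergence of relative values, a unique proper corrector, and stable optimal feedbacks. It is also necessary when stable controls are required to attain $\rho^+$ for all small perturbations of the reward. We obtain a rate of convergence only in the uniformly elliptic, weakly dissipative case. Degenerate diffusions, and environments that are revealed to the controller only as time passes, are not covered by these arguments.

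\begin{thebibliography}{99}
\small
\bibitem{AP} S. R. Anugu and G. Pang. Exponential rate of convergence of relative value iteration algorithms for ergodic controls of diffusions. arXiv:2606.31431, 2026.
\bibitem{ABP} A. Arapostathis, A. Biswas and G. Pang. Ergodic control of multi-class $M/M/N+M$ queues in the Halfin-Whitt regime. \emph{Ann. Appl. Probab.}, 25:3511--3570, 2015.
\bibitem{ABG} A. Arapostathis, V. S. Borkar and M. K. Ghosh. \emph{Ergodic Control of Diffusion Processes}. Cambridge University Press, 2012.
\bibitem{ABK} A. Arapostathis, V. S. Borkar and K. S. Kumar. Convergence of the relative value iteration for the ergodic control problem of nondegenerate diffusions under near-monotone costs. \emph{SIAM J. Control Optim.}, 52:1--31, 2014.
\bibitem{AL} M. Arisawa and P.-L. Lions. On ergodic stochastic control. \emph{Comm. Partial Differential Equations}, 23:2187--2217, 1998.
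\bibitem{BL} Y. Bakhtin and L. Li. Thermodynamic limit for directed polymers and stationary solutions of the Burgers equation. \emph{Comm. Pure Appl. Math.}, 72:536--619, 2019.
\bibitem{BR} H. Berestycki and L. Rossi. Generalizations and properties of the principal eigenvalue of elliptic operators in unbounded domains. \emph{Comm. Pure Appl. Math.}, 68:1014--1065, 2015.
\bibitem{CF} S. N. Cohen and V. Fedyashov. Ergodic BSDEs with jumps and time dependence. Preprint, 2014.
\bibitem{CFP} A. Cosso, M. Fuhrman and H. Pham. Long time asymptotics for fully nonlinear Bellman equations: a backward SDE approach. \emph{Stochastic Process. Appl.}, 126:1932--1973, 2016.
\bibitem{CKS} M. G. Crandall, M. Kocan and A. \'Swi\k{e}ch. $L^p$-theory for fully nonlinear uniformly parabolic equations. \emph{Comm. Partial Differential Equations}, 25:1997--2053, 2000.
\bibitem{DKL} H. Dong, N. V. Krylov and X. Li. On fully nonlinear elliptic and parabolic equations with VMO coefficients in domains. \emph{St. Petersburg Math. J.}, 24:39--69, 2013.
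\bibitem{EKMS} W. E, K. Khanin, A. Mazel and Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. \emph{Ann. of Math.}, 151:877--960, 2000.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, 2011.
\bibitem{HK} V. H. Hoang and K. Khanin. Random Burgers equation and Lagrangian systems in non-compact domains. \emph{Nonlinearity}, 16:819--842, 2003.
\bibitem{HP} J. H\'uska and P. Pol\'a\v{c}ik. Exponential separation and principal Floquet bundles for linear parabolic equations on $\R^N$. \emph{Discrete Contin. Dyn. Syst.}, 20:81--113, 2008.
\bibitem{JST} E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.}, 9:49--71, 2006.
\bibitem{Kr} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
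\bibitem{Li} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{LLT} X. Lin, M. Lise and N. Touzi. Path-dependent ergodic optimal control and backward stochastic differential equations. arXiv:2606.06757, 2026.
\bibitem{LT} X. Lin and N. Touzi. Ergodic linear-quadratic optimal control with stochastic coefficients. arXiv:2610.30219, 2026.
\bibitem{Lo} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.}, 58:497--520, 1962.
\bibitem{MZ} C. Ma and H. Zhao. Ergodic stochastic optimal control problems. arXiv:2608.15243, 2026.
\bibitem{RS} A. Rozkosz and L. S\l omi\'nski. On existence and stability of weak solutions of multidimensional stochastic differential equations with measurable coefficients. \emph{Stochastic Process. Appl.}, 37:187--197, 1991.
\bibitem{Si} S. Simons. A convergence theorem with boundary. \emph{Pacific J. Math.}, 40:703--708, 1972.
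\bibitem{ZZ} D. Zhao and H. Zhao. Weighted Harris-oscillation contraction and invariant expectations for nonlinear Markov semigroups. arXiv:2610.39492, 2026.
\end{thebibliography}

\end{document}
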